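# Recursive k-Nearest Neighbor Forecasts of an Expanding Map: The Invariant Law at All Horizons

Claude

*Autonomous unpublished manuscript*

**Abstract**

A recursive k-nearest neighbor forecast treats its own output as data. It soon loses the true trajectory of a chaotic series, and with uniform weights it ends on a cycle. We prove that it nevertheless keeps the correct statistics forever. The data are one noise-free orbit of length $n$ of a $C^2$ expanding map on a torus of any dimension. The initial state has a density, the whole state is observed, $k\ge3$ is fixed, and the weights are uniform or exponential. With probability tending to one, all stretches of the infinite forecast that are long compared with $\log n$ are simultaneously close in distribution to the invariant law. In particular, so is the terminal cycle. One-step accuracy does not explain this: a regular training grid is more accurate, and can send every forecast to a fixed point.

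**Keywords:** Multivariate k-nearest neighbor - Recursive forecast - Chaotic time series - Invariant measure - Discretization - Poisson approximation.

## 1 Introduction

Forecasts at long horizons are often produced by iterating a one-step rule. Guégan and Rakotomarolahy (2009) do this with the k-nearest neighbor (k-NN) estimate, using two to five neighbors. They observe that their ARMA forecasts flatten out, whereas their k-NN forecasts keep moving like the data. Their theory, like that of Yakowitz (1987), concerns a single step and does not say what these movements represent.

The question is sharpest for deterministic chaotic series, where the method has long been used (Lorenz (1969), Farmer and Sidorowich (1987)). The map and its invariant law can each be estimated (Bosq and Guégan (1995)). But forecast errors grow geometrically, so bounds on the one-step error say nothing beyond a horizon of order $\log n$. After that, one can only ask whether the fitted model has the right long-run statistics, or "climate" (Lu, Hunt and Ott (2018)).

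The usual arguments do not settle this. Park, Yang and Chandramoorthy (2024) show that a small regression error need not give the right climate, and they use accuracy of the derivative. A k-NN estimate is discontinuous and, with uniform weights, has derivative zero almost everywhere. Stochastic stability (Kifer (1988)) requires new noise at every step, whereas here the sample is fixed once and for all.

The closest problem is the discretization of a chaotic map on a grid. Lanford (1998) studied its cycles numerically for expanding maps of the circle, and asked how they relate to the invariant law. Góra and Boyarsky (1988) obtain absolutely continuous limits by assuming that the orbits occupy a fixed fraction of the grid. Guihéneuf and Monge (2023) treat a fixed number of iterations as the mesh goes to zero. As far as we know, the infinite-horizon question remains open for grids.

In this paper we answer it for the discretization that the data themselves define. We consider every $C^2$ expanding map of a torus, learned from a single orbit. To our knowledge, this is the first proof that the unmodified recursive k-NN forecast with $k>1$ reproduces the invariant law at infinite horizon. The main difficulty is that the errors are not independent: the successors of the present neighbors compete to be the next ones.

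We borrow three ideas. These are Poisson approximation for rare visits (Hirata, Saussol and Vaienti (1999)), the exclusion of two loops from a short path, as in random graph theory (Bordenave (2020)), and the study of loss of injectivity on a tree of preimages (Guihéneuf (2019)).

Section 2 describes the method and states the main result. Section 3 applies it to real-valued series and examines its limits. Section 4 concludes, and the Appendix contains the proofs.

## 2 Recursive Forecasting Using k-Nearest Neighbors

Let $\mathbb T=\mathbb R^q/\mathbb Z^q$, $q\geq1$, with its Euclidean distance. We observe
$$X_t=T^t(X_0),\qquad t=0,\dots,n,$$
where the map $T$ is unknown. The training set is $X_0,\dots,X_{n-1}$.

For $x\in\mathbb T$, let $X_{(1)},\dots,X_{(k)}$ be the $k$ training points nearest to $x$, with ties broken by any fixed rule. Let $R_n(x)$ be the distance to the farthest of them. The one-step forecast is
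$$F_n(x)=\sum_{i=1}^k w_i(x)\,X_{(i)+1}.\tag{2.1}$$
The average is computed in a ball of radius less than $1/4$ containing the successors. If there is no such ball, we put $F_n(x)=X_{(1)+1}$.

A *forecast path* is a sequence $x_j=F_n^j(x_0)$, $j\ge0$. The recursive forecast is the path $\hat X_{n+j}=F_n^j(X_n)$.

A $C^2$ expanding map has a unique absolutely continuous invariant probability $\mu$, and its density $\rho$ is positive and Lipschitz (Krzyżewski and Szlenk (1969)). Our main result compares all forecast paths with $\mu$.

**Theorem 2.1.** *Assume that:*

*(i) $T$ is $C^2$, and $|DT(x)v|\ge\lambda|v|$ for all $x,v$, with $\lambda>1$;*

*(ii) $X_0$ has a density;*

*(iii) $k\ge3$ is fixed;*

*(iv) the weights are nonnegative, sum to one, and satisfy $|w_i(x)-1/k|\le C_wR_n(x)$ for a constant $C_w$.*

*Then the following statements hold for every $\varepsilon>0$.*

*1. Let $\varphi:\mathbb T\to\mathbb R$ be continuous. There are a nonrandom finite set $Z$ and a constant $C$ such that, for all large $n$, with probability at least $1-\varepsilon$,*
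$$\sup_{\operatorname{dist}(x,Z)>Cn^{-1/q}}\ \sup_{h\ge0}\ \sup_{H\ge C\log n}\ \left|\frac1H\sum_{j=h}^{h+H-1}\varphi\big(F_n^j(x)\big)-\int\varphi\,d\mu\right|\le\varepsilon .\tag{2.2}$$

*2. Let $Z_0\subset\mathbb T$ be finite and let $K>0$. There are a nonrandom finite set $Z$ and a constant $C$ such that, for all large $n$, with probability at least $1-\varepsilon$, every forecast path that ever comes within $Kn^{-1/q}$ of $Z_0$ starts within $Cn^{-1/q}$ of $Z$.*

The proof is given in the Appendix.

Condition (iv) holds for uniform weights. It also holds for weights proportional to $\exp(-|x-X_{(i)}|^2)$, which Guégan and Rakotomarolahy (2009) use in their application. For $k=1$ the forecast only replays the sample. For $k=2$ with uniform weights, each forecast is exactly equidistant from two successors, so ties occur systematically; we do not treat this case.

The true map $T$ does not have property (2.2), because its atypical orbits are dense. Part 1 says that the fitted map loses all of them, apart from those starting near finitely many points. It can have spurious short cycles, but part 2 shows that they attract almost nothing.

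**Corollary 2.1.** *Assume (i)-(iv), and let $H_n/\log n\to\infty$. For every $s\ge0$ and every continuous $\psi$ on $\mathbb T^{s+1}$,*
$$\sup_{h\ge0,\ H\ge H_n}\left|\frac1H\sum_{j=h}^{h+H-1}\psi(\hat X_{n+j},\dots,\hat X_{n+j+s})-\int\psi(x,Tx,\dots,T^sx)\,d\mu\right|\to0$$
*in probability. With uniform weights, the forecast is eventually periodic, and the uniform law $\pi_n$ on its cycle converges weakly to $\mu$ in probability.*

Thus means, variances and autocovariances are all reproduced, however far the recursion is carried.

## 3 Application: Forecasts at Long Horizons

### 3.1 Real-valued series

Take $q=1$ and read the observations as numbers in $[0,1)$. An example is
$$X_{t+1}=2X_t+0.1\sin(2\pi X_t)\pmod 1 .$$
A practitioner would apply (2.1) with the ordinary distance and ordinary averages. Near a discontinuity, this can produce an error of order one. Part 2 of the theorem shows that such errors are never met.

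**Corollary 3.1.** *Assume (i)-(iv) with $q=1$ and uniform or exponential weights. With probability tending to one, the recursive forecasts from $X_n$ computed on the interval and on the circle coincide at every horizon.*

Corollary 2.1 therefore applies to the algorithm of Guégan and Rakotomarolahy (2009), with embedding dimension one, on these series.

### 3.2 Forecasting criteria

A realistic path need not be an accurate one.

**Corollary 3.2.** *Assume (i)-(iii), with uniform weights. For continuous $\varphi$, the limit*
$$\lim_{H\to\infty}\frac1H\sum_{j=1}^H\big(\varphi(\hat X_{n+j})-\varphi(X_{n+j})\big)^2$$
*exists almost surely. As $n\to\infty$, it tends in probability to $2\operatorname{Var}_\mu\varphi$.*

The long-run root mean squared error is thus $\sqrt2$ times that of the flat forecast at the mean. At long horizons, the recursion should be read as a simulation of the system and not as a point prediction.

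### 3.3 Limits of the result

The set $Z$ cannot be removed from Theorem 2.1.

**Proposition 3.1.** *Assume (i)-(iv), with $X_0\sim\mu$ and $k$ even. Let $z$ be a fixed point of $T$. With probability bounded away from zero for large $n$, some forecast path stays forever within $n^{-1/q}$ of $z$.*

The order $\log n$ in (2.2) cannot be reduced either. A path that starts at distance $n^{-1/(2q)}$ from a fixed point stays near it for a time of that order.

Finally, the irregularity of the sample is essential. Take $T(x)=2x$ on the circle, $k=3$ and uniform weights. Train on the pairs $(i/n,T(i/n))$ with $n=2^j$. The one-step error is at most $1/n$ everywhere, yet every forecast path reaches $0$ within $j$ steps and stays there.

## 4 Conclusion

For a fully observed expanding map and fixed $k\ge3$, the recursive k-NN forecast reproduces the invariant law uniformly in the horizon. This comes from the local randomness of the training orbit, and requires no approximation of the derivative.

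We have not obtained a rate of convergence or the length of the terminal cycle. An analogy with random mappings suggests a length of order $\sqrt n$. Invertible maps, partial observation through delay vectors and noisy data remain to be studied.

## APPENDIX: Proof of Theorem 2.1 and Its Corollaries

All events are determined by $X_0$, so by absolute continuity we may assume $X_0\sim\mu$. Throughout, $n$ is large, and $C,c$ are positive constants that do not depend on $n$. We write $p_t=T^tp$ and
$$a=n^{-1/q},\qquad r=a\,e^{(\log n)^{0.9}},\qquad \Lambda=\max\|DT\|,\qquad J_j=|\det DT^j|.$$

We use the following classical facts. For (F1)-(F3) see Viana and Oliveira (2016, Chapters 11-12), and for (F4) see Young (1990).

**(F1)** There is $\delta_0>0$ such that $|Tx-Ty|\ge\lambda|x-y|$ whenever $|x-y|\le\delta_0$. Inverse branches contract by $1/\lambda$, and their iterates have bounded distortion. For $s\le\delta_0$, the set
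$$B_j(p,s)=\{x:|T^tx-p_t|\le s,\ 0\le t\le j\}$$
has measure comparable to $s^q/J_j(p)$.

**(F2)** Let $s$ be small. A sequence with $|x_{t+1}-Tx_t|\le s$ stays within $Cs$ of a true orbit, its *shadow*. If $|T^Px-x|\le s$, then $x\in B_P(z,Cs)$ for a unique $z=T^Pz$.

The sets $B_P(z,\delta_0/2)$ with $z=T^Pz$ are disjoint. Hence these points $z$ are at least $\delta_0\Lambda^{-P}$ apart, $\sum_z1/J_P(z)\le C$, and $\mu\{|T^Px-x|\le s\}\le Cs^q$.

**(F3)** Put $g(y)=\rho(y)/(\rho(Ty)J_1(y))$. The reversed sample $Y_j=X_{n-1-j}$ is a stationary Markov chain that moves from $x$ to $y\in T^{-1}x$ with probability $g(y)$. Let $\mathcal L$ be its transition operator. For some $\theta<1$, we have $c\le g\le\theta$ and
$$\Big\|\mathcal L^jf-\int f\,d\mu\Big\|_\infty\le C\theta^j\operatorname{Lip}(f).$$

**(F4)** For continuous $\varphi$ and $\varepsilon>0$, the points $p$ with $|j^{-1}\sum_{t<j}\varphi(p_t)-\int\varphi\,d\mu|\ge\varepsilon$ have measure at most $Ce^{-cj}$.

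Put $j_*=\lfloor\log n/(4q\log\Lambda)\rfloor$. If $B$ has diameter at most $n^{-1/(2q)}$, then $T^{j_*}$ is injective on $B$, so
$$\mathcal L^j1_B\le\theta^{\min(j,j_*)}.\tag{A.1}$$

Call a set *regular* if the $n^{-5}$-neighborhood of its boundary has measure at most $n^{-4}$. The sets to which we apply the next bound are built from balls, cubes and preimages of balls under $T$, and are regular. Approximating indicators by Lipschitz functions in (F3) gives an integer $j_1=O(\log n)$ such that, for regular $Q$,
$$|\mathcal L^j1_Q-\mu(Q)|\le n^{-3}\qquad(j\ge j_1).\tag{A.2}$$

We first establish five lemmas.

### A.1 Rare visits

Let $U$ be regular and covered by $M\le\log^2n$ sets of diameter at most $n^{-1/(2q)}$. Assume $U\cap T^{-j}U=\emptyset$ for $1\le j<j_0$. Put $\nu=n\mu(U)$, and let $\sigma\geq0$ be the first time at which the chain is in $U$.

Suppose that each visit to $U$ opens an *excursion*. An excursion carries a mark, contains no further visit to $U$, and ends at a stopping time within $\log^2n$ steps. We require $\sigma\ge j_0$ from its final state.

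**Lemma A.1.** *With $\eta=CM\theta^{j_0}+n^{-c}$, for every initial state $y$ and every $j\le n$,*
$$P_y(\sigma\ge j)\le e^{-j\mu(U)+\eta(1+\nu)}.\tag{A.3}$$
*The probability that the sample opens exactly $N$ excursions, successively in regular sets $Q_1,\dots,Q_N$ and with prescribed marks, is at most*
$$e^{2\eta(1+\nu)(N+1)}\,\frac{e^{-\nu}}{N!}\prod_{i=1}^N\big(n\mu(Q_i\cap U)+2N\eta\big)\,\pi_i ,\tag{A.4}$$
*where $\pi_i$ bounds the conditional probability of the $i$th mark. The probability of at least $N$ excursions is at most $(\nu+2N\eta)^N/N!$. These bounds also allow an excursion to open outside $U$ at time $0$, provided this has probability at most $\eta/2$.*

**Proof.** Take $j_2=\lceil n^{c_0}\rceil$ with $c_0$ small. By (A.1),
$$\sum_{j_0\le j\le j_2}\mathcal L^j1_U\le\eta_0:=CM\theta^{j_0}+n^{-c}.$$
Bonferroni's inequality and (A.2) give, for every $y$,
$$P_y(\sigma<j_2)\ge(j_2-j_1)(\mu(U)-n^{-3})(1-\eta_0).$$
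Iterating over blocks of length $j_2$ and adjusting the constants gives (A.3).

Call the wait before an excursion *short* if it is less than $j_1$. A short wait has conditional probability at most $\eta$. For the first wait this follows from stationarity. A wait of length $j\ge j_1$ ending in $Q$ has conditional probability at most
$$e^{-(j-j_1)\mu(U)+\eta(1+\nu)}\big(\mu(Q\cap U)+n^{-3}\big).$$

Multiply these bounds using the strong Markov property, and apply (A.3) to the final wait. The exponents account for all but $N(j_1+\log^2n+1)$ of the $n$ steps. If $s$ specified waits are short, the other waits can be chosen in at most
$$n^{N-s}/(N-s)!\le n^{N-s}N^s/N!$$
ways. Summing over the set of short waits gives (A.4).

For the last bound, make the same computation using only $P_y(\sigma=j)\le\mu(U)+n^{-3}$ for $j\ge j_1$, and omit the final wait. ∎

We note one consequence. Suppose that $M=1$, $j_0\to\infty$, there are finitely many cells $Q$ and marks, and $n\mu(Q)$ and the mark probabilities converge. The bounds (A.4) then tend to Poisson probabilities, which sum to one, and the number of visits is tight. So the marked counts converge to independent Poisson variables.

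Put $\kappa=(\lambda-1)/(2\Lambda)$, and define the events
$$\Gamma=\{\sup_xR_n(x)\le a\log^2n\},\qquad G(y,K)=\{R_n(x)\le Ka+\kappa|x-y|\ \text{for all }x\}.$$

**Lemma A.2.** *We have $P(\Gamma)\to1$, and $P(\Gamma\setminus G(y,K))\le Ce^{-cK}$ uniformly in $y$ and $K\ge1$.*

**Proof.** Fix $j_0$ large. There are finitely many points of period less than $j_0$. By (F2), any small ball therefore contains a ball $U$ of comparable radius with $U\cap T^{-j}U=\emptyset$ for $1\le j<j_0$.

Apply (A.3) to $k$ disjoint parts of the sample. A ball of radius $s\le n^{-1/(2q)}$ then contains fewer than $k$ training points with probability at most $Ce^{-cns^q}$. A union bound over a grid gives $P(\Gamma)\to1$.

Suppose $G(y,K)$ fails at a point $x$ with $Ka+\kappa|x-y|\in[2^jKa,2^{j+1}Ka)$. Then one of $C$ fixed balls of radius $2^{j-1}Ka$ contains fewer than $k$ training points. On $\Gamma$ this radius is at most $a\log^2n$. Summing over $j\ge0$ completes the proof. ∎

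On $\Gamma$ we have $|F_n(x)-Tx|\le\Lambda R_n(x)$. Every forecast path is therefore within $Ca\log^2n$ of its shadow.

Put $\lambda'=(1+\lambda)/2$. On $\Gamma\cap G(z,K)$, (F1) also gives
$$|x-z|\le\big(|F_n(x)-Tz|+\Lambda Ka\big)/\lambda'\qquad\text{if }|x-z|\le\delta_0 .\tag{A.5}$$

### A.2 The cost of following a given orbit

Say that $p$ is *traced for $m$ steps* if some forecast path satisfies
$$|x_t-p_t|+R_n(x_t)\le m^3a\qquad(0\le t\le m).$$
The next lemma is the main estimate. It is essential that its numerator is $e^{o(m)}$.

**Lemma A.3.** *For every $C_1$ there is $m_*$ with the following property. If $m_*\le m\le C_1\log n$ and $p_0,\dots,p_m$ are at mutual distances at least $r/2$, then*
$$P(p\text{ is traced for }m\text{ steps})\le e^{m^{0.8}}/J_m(p).$$

**Proof.** Put
$$L=4m^3,\quad \ell=\lceil m^{0.5}\rceil,\quad \delta=e^{-m^{0.6}},\quad j_0=\lceil m^{0.7}\rceil,\quad m'=m-j_0,\quad A_t=DT(p_t).$$

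*1. Passages.* For $0\le t\le m'$, let $B_t$ be the ball of radius $La$ at $p_t$. These balls are disjoint. In $B_t$ use the coordinate $\xi=(x-p_t)/a$, and cut $B_t$ into cells with a grid of mesh $\delta$ in this coordinate. There are $e^{O(m^{0.6})}$ cells in all.

A *passage* is a maximal run of consecutive training points lying successively in $B_s,B_{s+1},\dots,B_t$. We say that it is present at times $s,\dots,t$. Its *type* consists of $s$, $t$ and the cell of its last point. Unless that point is $X_{n-1}$, it belongs to
$$U=B_{m'}\cup\bigcup_{t<m'}(B_t\setminus T^{-1}B_{t+1}).$$

Suppose $x\in B_t$ and $T^jx\in B_s$, with $1\le j\le j_0$. Then $|p_{t+j}-p_s|\le2L\Lambda^ja<r/2$, so $s=t+j$. By (F1), the intermediate iterates lie in the intermediate balls. Distinct passages are thus more than $j_0$ steps apart.

Read backwards, passages are therefore excursions in the sense of Lemma A.1, with $\nu\le m^C$ and $\eta\le e^{-cm^{0.7}}$. Take the mark to be $s$. Up to a factor $1+O(La)$, its conditional probability is
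$$\pi_t(s)=g(p_{t-1})\cdots g(p_s)\,(1-g(p_{s-1})),$$
where the last factor is omitted if $s=0$.

A passage cut at $X_{n-1}$ is covered by the last sentence of Lemma A.1. A passage cut at $X_0$ costs an extra factor of at most $1/(1-\theta)$. The probability of more than $N_0=\lceil10\nu+m^2\rceil$ passages is at most $e^{-m^2}$.

*2. A linear model.* Let $\Pi_0$ be a Poisson process on $\mathbb R^q$ with intensity $\rho(p_0)$. Obtain $\Pi_{t+1}$ by adding to $A_t\Pi_t$ an independent Poisson process with intensity $\rho(p_{t+1})(1-g(p_t))$. Then $\Pi_t$ has intensity $\rho(p_t)$. Going backwards, each point of $\Pi_{t+1}$ survives to time $t$ independently with probability $g(p_t)$.

Consider the passages of this model through the ball $|\xi|\le L$. Their type counts are independent Poisson variables, with means
$$\rho(p_t)\operatorname{vol}\{\xi\in Q:|A_t\xi|>L\}\,\pi_t(s).$$
The restriction on $A_t\xi$ is omitted if $t=m'$. The factor before $\pi_t(s)$ differs from $n\mu(Q\cap U)$ by at most $am^C$.

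Add independent Poisson numbers of *false* passages, with mean $e^{-m^{0.65}}\pi_t(s)$ for each type. Their total mean is at most $e^{-m^{0.6}}$. By (A.4), every collection of at most $N_0$ types is at most $C$ times as likely for the sample as for this enlarged model. Since inverse branches contract, a sample passage and a linear passage of the same type stay within $C\delta$ of each other.

A *chain* on $[s,u]$ is a sequence of $k$-point sets $S_t\subset\Pi_t\cap B(0,L/3)$, $s\le t\le u$, with the following property. For $t>s$, the point $v_t=A_{t-1}\operatorname{mean}(S_{t-1})$ lies in $B(0,L/3)$, and
$$|\xi-v_t|\le|\xi'-v_t|+C\delta\qquad(\xi\in S_t,\ \xi'\in\Pi_t\setminus S_t).\tag{A.6}$$
Points $\xi'$ outside $B(0,L)$ satisfy this automatically.

Suppose the model has the same types as some sample in which $p$ is traced. By (2.1) and (iv), it then has a chain on every interval on which no false passage is present.

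*3. The probability of a chain.* We claim that, for $u-s\le\ell$,
$$P(\text{there is a chain on }[s,u])\le m^C/J_{u-s}(p_s).\tag{A.7}$$

For $s\le t\le u$, consider the points of $\Pi_t$ in the ball of radius $2L\Lambda^{\ell+1}$. A *near tie* occurs if the mean $v$ of $k$ such points, and two distinct such points $\xi,\xi'$, satisfy
$$\big||v-\xi|-|v-\xi'|\big|\le C\delta .$$
As a polynomial in $\xi$, the difference $|v-\xi|^2-|v-\xi'|^2$ has leading term $|\xi|^2$ or $(1-2/k)|\xi|^2$. Since $k\ge3$, this term is nonzero. The Mecke formula (Last and Penrose (2017)) then bounds the probability of a near tie by $e^{O(\ell)}\sqrt\delta\le\Lambda^{-q\ell}$.

In the absence of near ties, (A.6) determines each set from the preceding one throughout this larger ball.

For $|y|\le1$, put $y_t=A_{t-1}\cdots A_sy$. The translated sequence $(\Pi_t-y_t)_{s\le t\le u}$ has the same law as $(\Pi_t)_{s\le t\le u}$. A chain for it gives a sequence of subsets $S_t\subset\Pi_t$ that satisfies (A.6), with
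$$S_s\subset B(0,L),\qquad |\operatorname{mean}(S_u)-y_u|\le L .$$
Without near ties there are at most $N^k$ such sequences over all $y$, where $N=\#(\Pi_s\cap B(0,L))$. Each can serve a set of values of $y$ of volume at most $CL^q/J_{u-s}(p_s)$. Integrating over $y$ and taking expectations proves (A.7).

*4. Multiplication over blocks.* Divide $[0,m']$ into at most $\sqrt m+1$ blocks $[s,t]$ of length at most $\ell$, and reveal the model backwards in time. Condition on the passages restricted to times at least $t$, and suppose that at most $N_0$ are present at time $t$. Call a linear passage *new* if it ends in $[s,t)$.

If the types permit tracing, then either a false passage ends in $[s,t)$, or both of the following hold for some $u\in[s,t]$:

- $u=t$, or a passage present at time $t$ survives backwards to time $u$;
- the new passages, by themselves, admit a chain on $[s,u-1]$.

To see this, take $u$ to be the earliest time in the block reached by a passage present at time $t$, or $u=t$ if there is none.

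The first event has conditional probability at most $CN_0/J_{t-u}(p_u)$, because the product of the factors $g$ telescopes. The second event is independent of the first and of the conditioning.

To bound the second event, remove the last $\lceil C\log m\rceil$ times from $[s,u-1]$. In the unconditioned model, the expected number of linear passages that meet both the remaining interval and time $t$ is then at most one. With probability at least $1/e$, independently of the new passages, there are none. In that case a chain for the new passages is a chain for $\Pi$.

By (A.7), the second event thus has probability at most $m^C/J_{u-s}(p_s)$. If no interval remains, this bound is trivial.

Summing over $u$, the conditional probability for the block is at most $m^C/J_{t-s}(p_s)$. Its event depends only on times at least $s$, so these bounds multiply. The probability of tracing is at most
$$Cm^{C\sqrt m}\Lambda^{qj_0}/J_m(p)+e^{-m^2},$$
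which proves the lemma. ∎

We will use Lemma A.3 in the following form. Let $c\log n\le m\le C_1\log n$. Let $E$ be a set of points $p$ for which $p_0,\dots,p_m$ are at mutual distances greater than $r$, and put $E^+=\bigcup_{p\in E}B_m(p,a)$. Then
$$P(\Gamma\text{ holds and some shadow starts in }E)\le n^{1+o(1)}\mu(E^+).\tag{A.8}$$

Indeed, choose a maximal subset $\{p^i\}$ of $E$ that is $a$-separated for the distance $\max_{t\le m}|T^tx-T^ty|$. If a shadow starts in $E$, some $p^i$ is traced. The sets $B_m(p^i,a/2)$ are disjoint, so (F1) gives $\sum_i1/J_m(p^i)\le Cn\mu(E^+)$.

### A.3 Two returns

A *return* of an orbit is a pair $u<t$ with $|p_u-p_t|\le r$. By (F2), the orbit is then within $Cr$, on $[u,t]$, of a unique orbit of period $t-u$. We call that orbit the *loop* of the return, and index it by the same times.

**Lemma A.4.** *Let $0<P<t$ and $0<u<t$. One of the following holds, depending only on $n,P,u,t$.*

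*(a) Whenever $(0,P)$ and $(u,t)$ are both returns of an orbit, they have the same loop $z$, and $|p_j-z_j|\le\delta_0/2$ for $0\le j\le t$.*

*(b) We have $t>j_*$, and*
$$\mu\{x:|x-T^Px|\le2r,\ |T^ux-T^tx|\le2r\}\le n^{-1-c}.$$

**Proof.** Let $z,z'$ be the two loops. Choose $i_2=\lfloor c_2\log n\rfloor$ with $c_2$ small. Then choose $i_1=\lfloor c_1\log n\rfloor\le i_2$ with $\Lambda^{qi_1}\le\theta^{-i_2/2}$.

Suppose $t\le j_*$. Then $p$ is within $Cr\Lambda^t$ of $z$ on $[0,t]$, so
$$|T^Pz'_u-z'_u|\le Cr\Lambda^{2t}<\delta_0\Lambda^{-t}.$$
Both points have period $t-u$, so they are equal by (F2). Now $z_u$ and $z'_u$ both have period $P$, and (F2) shows that they are equal too. This is (a).

Suppose next that $t-u=P$ and $u<i_1$. Then $p$ is within $Cr\Lambda^{i_1}$ of $z$ on $[0,t]$. The two loops are close over a full common period, so (a) holds again.

In the remaining cases we prove (b). Write $x_j=T^jx$, and recall that $r^q=n^{-1+o(1)}$.

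*Case 1: $u\ge i_1$.* The second condition depends only on $x_{i_1}$ and has measure at most $Cr^q$. The first forces $|x_j-x_{j+P}|\le2r\Lambda^{i_1}$ for $j<i_1$. Given $x_{i_1}$, it therefore prescribes each of the next $i_1$ steps of the reversed chain. The measure is at most $Cr^q\theta^{i_1}$.

*Case 2: $u<i_1$ and $t-P\ge i_2$.* For some $z$ of period $P$, we have $x\in B_P(z,Cr)$ and $x_t\in B(z_u,Cr\Lambda^{i_1})$. By bounded distortion and (A.1), the measure is at most
$$C\sum_zJ_P(z)^{-1}\,\theta^{i_2}r^q\Lambda^{qi_1}\le Cr^q\theta^{i_2/2}.$$

*Case 3: $u<i_1$, $t-P<i_2$ and $e=|t-u-P|\ge1$.* Both $x_{u+P}$ and $x_t$ are within $2r\Lambda^{i_1}$ of $x_u$, and one is the image of the other under $T^e$. Since $e<i_2$, it follows that $|T^ex_u-x_u|\le4r\Lambda^{2i_2}$.

So $x_u$ and $x_t$ both lie within $Cr\Lambda^{2i_2}$ of one of the at most $C\Lambda^{qi_2}$ points of period $e$. Since $t-u\ge j_*/2$, (A.1) bounds the measure by $Cr^q\Lambda^{3qi_2}\theta^{j_*/2}$. This suffices when $c_2$ is small. ∎

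### A.4 Coalescence of forecasts

**Lemma A.5.** *For every nonperiodic point $z$ and every $K$,*
$$\lim_{h\to\infty}\limsup_{n\to\infty}P\big(F_n^h(\mathbb T)\cap B(z,Ka)\ne\emptyset\big)=0 .$$

**Proof.** *1. A model on the tree of preimages.* For a Poisson process $\Pi$ on $\mathbb R^q$, let $D^0(\Pi)$ be the set of means of all $k$-point subsets that are nearest to some point, ties allowed. Such a subset lies in a ball with at most $k$ points of $\Pi$ in its interior, so the radius has exponential tails. Hence $D^0(\Pi)$ has finite intensity. By scaling, that intensity is proportional to the intensity of $\Pi$.

For each $x\in\mathbb T$ and each level $h\ge0$, we define a stationary pair $(\Pi_x,D_x)$. At level $0$, $\Pi_x$ is Poisson with intensity $\rho(x)$, and $D_x=D^0(\Pi_x)$. At level $h+1$, take independent pairs of level $h$ at the points $y\in T^{-1}x$, and put
$$\Pi_x=\bigcup_yDT(y)\Pi_y,\qquad E_x=\bigcup_yDT(y)D_y .$$
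The process $\Pi_x$ is again Poisson with intensity $\rho(x)$.

Let $D_x$ be the image of $E_x$ under the map sending a point to the mean of its $k$ nearest points in $\Pi_x$. Almost surely there are no ties, by the polynomial computation in Lemma A.3.

Write $\rho(x)b_h(x)$ for the intensity of $D_x$ at level $h$. A translation-equivariant map cannot increase intensity, so $b_{h+1}\le\mathcal Lb_h$. Therefore $\beta_h=\sup_xb_h(x)$ decreases to a limit $\beta$.

*2. The limit is zero.* Suppose $\beta>0$. For large $h$, choose $x$ with $b_{h+2}(x)\ge\beta-1/h$. Since $g\ge c$ and $\beta_h\to\beta$, we have $b_{h+1}\ge\beta/2$ on $T^{-1}x$ and $b_h\ge\beta/2$ on $T^{-2}x$.

Call a point of $D_y$ *clear* if it is farther than $s$ from $\Pi_y$ and from all other points of $D^0(\Pi_y)$. Almost surely, $D^0(\Pi_y)$ is locally finite and disjoint from $\Pi_y$. By scaling, we can therefore fix $s>0$, independently of $h$ and $x$, so that clear points have intensity at least $c$ at all the nodes just mentioned.

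Take distinct $y_1,y_2\in T^{-1}x$, and put $s'=s/(100\Lambda)$. Consider the image $u$ of a clear point coming from one preimage of $y_2$. Independently, with probability at least $c$, the other preimages contribute exactly $k$ points to $B(u,s)$, all within $s'$ of $u$. These are then the neighbors of $u$.

Their mean is a *tight* point of $D_{y_2}$: the ball of radius $s/2$ around it contains exactly $k$ points of $\Pi_{y_2}$, all within $2s'$ of it. Distinct points $u$ give distinct tight points. So tight points have intensity at least $c$.

Now let $u$ be the image of a clear point of $D_{y_1}$, and let $v$ be the image of a tight point of $D_{y_2}$. Require that $|u-v|<s/10$, and that no other preimage of $x$ contributes a point to $B(v,s/2)$. By independence and stationarity, such pairs have intensity at least $c$.

For such a pair, $B(v,s/2)$ contains exactly $k$ points of $\Pi_x$, all within $s/50$ of $v$. They are the nearest neighbors of both $u$ and $v$. Each $v$ belongs to at most one pair, and deleting all these $v$ from $E_x$ leaves $D_x$ unchanged. Hence
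$$b_{h+2}(x)\le\beta_{h+1}-c,$$
with $c$ independent of $h$. This is a contradiction for large $h$.

*3. Return to the sample.* Fix $h$. The preimages of $z$ of orders $0,\dots,h$ are distinct, because $z$ is not periodic. Apply the Poisson limit following Lemma A.1 to a ball of radius $K'a$ at $z$. Mark each visit with the next $h$ backward branches. Nonperiodicity allows $j_0\to\infty$.

Since $K'$ and the cells are arbitrary, the rescaled training sets near these preimages converge jointly to the processes $\Pi$ of the tree model.

By Lemma A.2 and (A.5), with probability arbitrarily close to one, all paths of length $h$ ending in $B(z,Ka)$ stay in bounded rescaled neighborhoods of these preimages. So do their neighbors. In an almost sure representation of the convergence, the rescaled endpoints of such paths can accumulate only at points of $E_z$, at level $h$.

The upper limit of the probability in the lemma is thus at most $CK^q\beta_{h-1}$, which tends to zero. ∎

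### A.5 Proof of Theorem 2.1

*Part 2.* Enlarge $Z_0$ to contain the whole orbit of each of its periodic points. Let $Z_1$ be the set of nonperiodic points of $Z_0\cup T^{-1}Z_0$. We work on $\Gamma$, and on events $G(y,K_1)$ for $y\in Z_0\cup Z_1$, with $K_1$ large.

Suppose a path has $|x_t-z_t|\le Ka$ with $z_t\in Z_0$. For $j<t$, let $z_j$ be the preimage of $z_{j+1}$ nearest to $x_j$. Then $|x_j-z_j|\le Ca\log^2n$ for all $j\le t$.

If all the $z_j$ are periodic, they lie in $Z_0$. By (A.5), $|x_0-z_0|\le K_2a$ for a constant $K_2$.

Otherwise, let $t'$ be the last index at which $z_{t'}$ is nonperiodic. Then $z_{t'}\in Z_1$, and (A.5) gives $|x_{t'}-z_{t'}|\le K_2a$. By Lemma A.5 we can choose $h$ so that, with probability as close to one as desired, this forces $t'<h$ for all paths.

Take $Z=\bigcup_{j\le h+1}T^{-j}Z_0$. Impose the events $G(y,K_3)$ for $y\in Z$, with $K_3$ large. A last application of (A.5) gives $\operatorname{dist}(x_0,Z)\le Ca$.

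*Part 1.* We may assume $\int\varphi\,d\mu=0$ and $|\varphi|\le1$. Call an orbit segment *typical* if the mean of $\varphi$ on it is at most $\varepsilon$ in absolute value.

Choose $m_0=\lceil C_0\log n\rceil$ so large that the bound in (F4), with $\varepsilon/2$, is $O(n^{-2})$. Choose $C_2$ with $(\lambda')^{-C_2\log n}\le a$. Finally, choose $m=\lceil C_1\log n\rceil$ with $m\ge(m_0+C_2\log n)/\varepsilon$.

For suitable constants $P_0$ and $K$, the event $\Gamma$ and the following four properties hold together with probability at least $1-\varepsilon$.

**(E1)** Every segment of $m_0$ points of a shadow that contains no return is typical.

This follows from (A.8) and (F4), since shifts of shadows are shadows.

**(E2)** If a shadow has returns $(0,P)$ and $(u,t)$ as in Lemma A.4, with $t\le m$ and no return inside $[1,t-1]$, then conclusion (a) of that lemma holds.

In case (b), apply (A.8) to $p_1,\dots,p_{t-1}$ and sum over the $O(\log^3n)$ triples $(P,u,t)$.

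**(E3)** Every periodic point $z$ of least period $P\in(P_0,m_0]$ satisfies $G(z,P^2)$. If its cycle is $r/2$-separated and not typical, then $z$ is not traced for $P-1$ steps.

By (F1), (F2) and (F4), the sum of $1/J_P(z)$ over the nontypical cycles is at most $Ce^{-cP}$. By Lemmas A.2 and A.3, (E3) fails on $\Gamma$ with probability at most
$$C\sum_{P>P_0}\big(\Lambda^{qP}e^{-cP^2}+e^{P^{0.8}-cP}\big),$$
which is small when $P_0$ is large.

**(E4)** Every point $z$ of period at most $P_0$ satisfies $G(z,K)$. No path starting farther than $C'a$ from a finite set $Z$ comes within $CKa$ of such a point.

This follows from Lemma A.2 and part 2.

Consider a path starting farther than $C'a$ from $Z$, and any window of $m$ consecutive points of its shadow $p$. If the window contains no return, (E1) applies to each of its segments of length $m_0$.

Otherwise, list the returns in the window that contain no other return. They are ordered:
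$$u_1<\dots<u_N,\qquad t_1<\dots<t_N .$$
There is no return inside $[u_i+1,t_{i+1}-1]$. By (E2), all these returns have the same loop $z$, and $p$ is within $\delta_0/2$ of $z$ on $I=[u_1,t_N]$. By (F1),
$$|p_j-z_j|\le Cr\lambda^{-(t_N-j)}\qquad(j\in I).\tag{A.9}$$
The parts of the window before and after $I$ contain no return.

Let $P$ be the least period of $z$. Each $t_i-u_i$ is a multiple of $P$, so every return in the window has length at least $P$. There are three cases.

1. If $P>m_0$, then (E1) applies to every segment of length $m_0$ in the window.
2. If $t_N-u_1\le m_0+C_2\log n$, we discard $I$ and apply (E1) to the two remaining parts.
3. Otherwise, $P\le m_0$ and the path follows $z$ for more than $P+C_2\log n$ steps.

In the third case, (A.5) and (E4) exclude $P\le P_0$. By (A.9) and the absence of shorter returns, the cycle of $z$ is $r/2$-separated. Applying (A.5) with $K=P^2$ gives
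$$|x_j-z_j|+R_n(x_j)\le CP^2a\le(P-1)^3a$$
during the first period in $I$. So $z_{u_1}$ is traced, and (E3) shows that its cycle is typical. We cut $I$ into full periods and use (E1) outside $I$.

In every case, all but $4\varepsilon m+O(1)$ times of the window are covered by disjoint segments on which the mean of $\varphi$ is at most $\varepsilon+o(1)$ in absolute value. The path is uniformly close to its shadow. So the mean of $\varphi$ along the path, over any window of length $m$, is at most $6\varepsilon$ in absolute value.

Cutting longer windows into such pieces gives the bound $7\varepsilon$ for all $H\ge m/\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/7$ proves (2.2). ∎

### A.6 Proof of the corollaries and of Proposition 3.1

**Corollary 2.1.** Since $X_n\sim\mu$, it is farther than $Ca$ from any fixed finite set with probability tending to one. On $\Gamma$, $F_n-T$ tends uniformly to zero. So the first assertion follows from (2.2) with $\varphi(x)=\psi(x,Tx,\dots,T^sx)$.

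With uniform weights, $F_n$ takes finitely many values, so every path is eventually periodic. Letting $H\to\infty$ gives the assertion about $\pi_n$. ∎

**Corollary 3.1.** The two algorithms agree at $x$ unless $|x|\le R_n(x)$ or $|Tx|\le\Lambda R_n(x)$, with distances taken on the circle. Put $Z_0=\{0\}\cup T^{-1}0$. On $\Gamma$ and the events $G(y,K)$ for $y\in Z_0$, either inequality forces $\operatorname{dist}(x,Z_0)\le CKa$. Part 2 of the theorem excludes this along the whole forecast from $X_n$, with probability arbitrarily close to one. ∎

**Corollary 3.2.** Every power of $T$ is ergodic, because (F3) implies mixing. Almost surely, the true orbit is therefore equidistributed along every arithmetic progression. The forecast is eventually periodic, so the limit in $H$ equals
$$\iint(\varphi(x)-\varphi(y))^2\,d\pi_n(x)\,d\mu(y).$$
Corollary 2.1 completes the proof. ∎

**Proposition 3.1.** Put $B=B(z,a)$ and $U=B\setminus T^{-1}B$. Points of $U$ move away from $z$, so Lemma A.1 applies with $j_0\to\infty$. Use the next backward branch as the mark.

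In the rescaled coordinate, fix $\xi$ with $1/\lambda<|\xi|<1$. By the Poisson limit, the following event has probability bounded away from zero. There are exactly $k$ visits to $U$, half of them in a small neighborhood of $\xi$ and half in a small neighborhood of $-\xi$. None of their predecessors lies in $B$, and $X_{n-1}\notin B$.

These are then the only training points in $B$, and they are the neighbors of every point of a small rescaled ball around $z$. If the two neighborhoods are small enough, $F_n$ maps this ball into itself. ∎
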